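\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\end{trivlist}}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\co}{\mathrm{co}}

\title{Sharp Complexity Thresholds for Higher-Order Responsibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
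When nobody is responsible for a harmful outcome, somebody might be responsible for this gap, and so on. Jiang and Naumov proved that it is $\Pi_{2d+1}$-complete to decide whether responsibility up to a fixed order $d$ closes the gap of a sequential mechanism. This paper studies the problem of telling the $n$-agent mechanisms whose gap closes by order $a$ from those whose gap is still open at order $b$, where $1\le a\le b<n$. For each class $\Sigma_k$ or $\Pi_k$ with $k\ge2$, the main result gives an explicit threshold: the problem belongs to the class if $b$ reaches the threshold and is hard for the complementary class otherwise. The paper also finds the exact complexity of the original problem for every $n$ and $d$. Finally, it shows that the order at which the gap closes cannot be approximated within a factor $o(n)$ in polynomial time with any oracle from the polynomial hierarchy, unless the hierarchy collapses.
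\end{abstract}

\section{Introduction}

Many decisions pass through a chain of people and machines, each of whom acts on what the previous ones have done. If such a decision causes harm, there might be no single participant who could have prevented it. The designer of a decision procedure would like to know in advance how far one may have to look to find somebody who is accountable. This paper is about the computational cost of answering that question, either exactly or roughly.

\subsubsection*{Higher-Order Responsibility}

An agent is {\em counterfactually responsible} for a harm if the harm occurs and the agent had an action that would have excluded it, whatever the later agents did. This is a common formal reading of the principle of alternative possibilities discussed by \citet{f69}. The harmful outcomes with no responsible agent form the {\em responsibility gap}. An agent who could have excluded the gap is {\em second-order} responsible for the outcomes in it. The outcomes that are still unaccounted for form the second-order gap, and the construction can be repeated \citep{s24,jn26}. We call the least order at which the gap is empty the {\em closing order} of the mechanism.

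Consider an example that \citet{jn26} adapted from \citet{h16}. Factories A, B, and C decide, one after another, whether to dump a pollutant into a river. Any one load kills the fish. If C is the first to dump, then C is responsible. If B is the first, then nobody is responsible, but B is second-order responsible. If A dumps, then one has to go up to the third order to blame A. The closing order is three.

\citet{jn26} proved that, when the harm is described by a Boolean formula, deciding if the closing order is at most $d$ is $\Pi_{2d+1}$-complete for each fixed $d\ge1$. Their theorem leaves open whether the difficulty lies only in telling $d$ from $d+1$. It also does not cover the restrictions of the problem to fewer than $2d+1$ agents, the number used in their reduction. We settle both questions.

\subsubsection*{Interventions}

Imagine an inspector who can, just before a factory acts, take the decision in its place. In the above example, she has to intervene three times to be sure that the fish survive. Now suppose that A has no pollutant. Instead, it operates a sluice that sends the fish either past B or past C. Then one intervention is enough: the inspector watches the sluice and visits the relevant factory. The closing order is also one, because that factory is responsible whenever the fish die. Theorem~\ref{game theorem} shows that the closing order always equals the number of interventions needed.

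Our results come from a trade-off in this game. Suppose that there are five agents and that one intervention is enough. If the intervention might be needed at one of the first three agents, then the inspector can control everybody up to that agent and leave the others alone. Otherwise, she can wait until it is needed and control everybody from then on. In both cases, she intervenes at most three times, and the uncontrolled agents form a single consecutive group. In general, extra interventions allow her to change between waiting and acting less often, which reduces the number of quantifier alternations. We determine exactly how many extra interventions this takes.

\subsubsection*{First Result}

For $1\le a\le b<n$, let $\Sep(n,a,b)$ be the problem of telling the $n$-agent mechanisms of closing order at most $a$ from those of closing order more than $b$. As in the work of \citet{jn26}, an agent may control any number of Boolean variables. {\bf For each class $\Sigma_k$ or $\Pi_k$ with $k\ge 2$, Theorem~\ref{threshold theorem} gives an explicit threshold such that $\Sep(n,a,b)$ belongs to the class if $b$ reaches the threshold and is hard for the complementary class otherwise.}

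One case of this result directly strengthens their lower bound. For each $n>2d$, it is $\Pi_{2d+1}$-hard to tell closing order at most $d$ from closing order at least
$$d+\left\lfloor\frac{n-d}{d+1}\right\rfloor,$$
and this number cannot be increased by one unless the polynomial hierarchy collapses. For instance, with 101 agents, telling ``at most 1'' from ``at least 51'' is $\Pi_3$-hard, while telling ``at most 1'' from ``at least 52'' can be done both in $\Pi_3$ and in $\Sigma_3$.

\subsubsection*{Second Result}

{\bf Theorem~\ref{exact theorem} gives the complexity of deciding if the closing order is at most $d$ for every fixed $d\ge1$ and every fixed number $n\ge1$ of agents.} The problem is NP-complete for $n\le d$. It is $\Sigma_{2(n-d)+1}$-complete for $d<n<2d$ and $\Pi_{2d+1}$-complete for $n>2d$. For $n=2d$, it is complete for the class of unions of a $\Sigma_{2d}$ set and a $\Pi_{2d}$ set. Thus, for a group of a given size, the complexity rises with the order only until $d$ is about $n/2$, and then it falls.

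\subsubsection*{Third Result}

If harm is both possible and avoidable, then the closing order lies between $1$ and $n$. Hence, it is trivial to approximate within the factor $n$. {\bf Theorem~\ref{approximation theorem} shows that, for each fixed $j\ge1$, a $\Sigma_{2j+2}$ oracle gives the factor $1+n/(4j)$ in polynomial time, while the factor $n/(4j)$ is $\Pi_{2j+2}$-hard for each $n\ge 4j$.} In particular, no oracle from the hierarchy gives a factor $o(n)$, unless the hierarchy collapses. Theorem~\ref{binary theorem} adds that, for each fixed $0<\epsilon<1$, the factor $n^{1-\epsilon}$ is PSPACE-hard even if each agent makes only a yes-or-no decision.

\subsubsection*{Gaps and Interventions in the Literature}

\citet{s24} introduced higher-order gaps for extensive form games that are given explicitly as trees. The first-order case of the $\Pi_{2d+1}$-completeness theorem also appears in \citep{jn25}. We take from \citet{jn26} the formal setting, the names of the two players, and the use of extra variables that make certain moves indispensable. Their game is played on the mechanisms produced by their reduction, and each agent is assigned to a player in advance. Ours is played on an arbitrary mechanism, and the assignment is made during the play.

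Games with a limited number of interventions are not new. \citet{lls89} studied a controller who can fix some bits of a random sequence. The closest work outside of the responsibility literature is by \citet{hhr19}. They proved that, for suitable voting rules, online bribery is $\Pi_{2k+1}$-complete with at most $k$ bribes and PSPACE-complete in general. Their proofs treat the briber as assigning quantifiers to the voters and bound the number of alternations in terms of the number of bribes. Our Lemma~\ref{class lemma} is in the same spirit. The ranking functions of \citet{mn26} are defined by an inequality version of our equation~\eqref{recurrence}, with harmful and harmless outcomes exchanged. They serve to count first-order responsible agents. As far as we know, the thresholds, the classification by the number of agents, and the approximation bounds given here are new.

\section{Formal Setting}

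The first two definitions restate those of \citet{jn26}, using sets of action profiles in place of the formulae that describe these sets.

\begin{definition}\label{mechanism definition}
A mechanism $M=(n,\mathbf{v},\gamma)$ consists of a number $n$ of agents, a list $\mathbf{v}_1,\dots,\mathbf{v}_n$ of pairwise disjoint finite ordered sets of propositional variables, and a quantifier-free Boolean formula $\gamma$ in these variables, called the deontic constraint.
\end{definition}

An {\em action} of agent $i$ is an assignment $\mathbf{s}_i$ of Boolean values to $\mathbf{v}_i$. A {\em node} is a sequence $(\mathbf{s}_1,\dots,\mathbf{s}_i)$ of actions, where $0\le i\le n$. The empty node $\lambda$ is the {\em root}, and the nodes of length $n$ are {\em profiles}. The {\em children} of a node are its extensions by one action. Every node counts as a prefix of itself.

\begin{definition}\label{gap definition}
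Let $G_0$ be the set of profiles that violate $\gamma$. For each $d\ge0$,
\begin{enumerate}
\item agent $i$ is $(d+1)$-order responsible under a profile $\mathbf{s}$ if $\mathbf{s}\in G_d$ and the node $(\mathbf{s}_1,\dots,\mathbf{s}_{i-1})$ has a child that is not a prefix of any profile in $G_d$,
\item $G_{d+1}$ is the set of profiles in $G_d$ under which no agent is $(d+1)$-order responsible.
\end{enumerate}
A mechanism is $d$-gap-free if $G_d$ is empty.
\end{definition}

The {\em closing order} $\ord(M)$ is the least $d$ such that $M$ is $d$-gap-free, or $\infty$ if there is no such $d$. We write $\GF^d$ for the set of mechanisms with $\ord(M)\le d$ and $\GF^d_n$ for the set of those among them that have $n$ agents.

\begin{definition}\label{sep definition}
For integers $1\le a\le b<n$, the positive instances of problem $\Sep(n,a,b)$ are the $n$-agent mechanisms with $\ord(M)\le a$. Its negative instances are the $n$-agent mechanisms with $\ord(M)>b$.
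\end{definition}

Such a problem {\em belongs to} a class if some set in the class contains all positive instances and no negative ones. It is {\em hard} for a class if, for each set in the class, some polynomial-time function maps the members of the set to positive instances and the non-members to negative instances. Note that $\Sep(n,d,d)$ is the membership problem of $\GF^d_n$.

The {\em pattern} of class $\Sigma_k$ is the alternating word $\exists\forall\exists\dots$ of length $k$, and the pattern of $\Pi_k$ is the alternating word $\forall\exists\forall\dots$ of length $k$. If $\cC$ is one of these two classes, then $\co\cC$ is the other. We use the following standard facts \citep{s76,w76}. If $Q_1\dots Q_k$ is the pattern of $\cC$, then the set of true closed formulae $Q_1\mathbf{x}_1\dots Q_k\mathbf{x}_k\phi$, with blocks of variables $\mathbf{x}_i$ and quantifier-free $\phi$, is $\cC$-complete. If $\co\cC\subseteq\cC$, then the polynomial hierarchy collapses. With no bound on $k$, the set of true formulae is PSPACE-complete \citep{sm73}.

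\begin{definition}\label{game definition}
The intervention game on a mechanism has $n$ rounds and two players, Moralist and Devil. In round $i$, Moralist either announces $\exists$ and chooses the action of agent $i$, which is called an intervention, or announces $\forall$ and lets Devil choose this action. Both players see all earlier moves. Moralist wins if the resulting profile satisfies $\gamma$. The record of a play is the word formed by her $n$ announcements.
\end{definition}

All strategies in this paper are deterministic and may depend on the whole history. Let $c(u)$ be the least number $d$ such that Moralist, starting at node $u$, has a winning strategy with at most $d$ interventions in every play. Let $c(u)=\infty$ if she has no winning strategy. For a profile $\mathbf{s}$, the value $c(\mathbf{s})$ is $0$ if $\mathbf{s}$ satisfies $\gamma$ and $\infty$ otherwise. At any other node, her two options give
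\begin{equation}\label{recurrence}
c(u)=\min\Big\{\max_{u'}c(u'),\;1+\min_{u'}c(u')\Big\},
\end{equation}
where $u'$ ranges over the children of $u$.

\begin{lemma}\label{gap lemma}
For each $d\ge0$, a profile $\mathbf{s}$ belongs to $G_d$ if and only if $c(u)>d$ for each prefix $u$ of $\mathbf{s}$.
\end{lemma}
\begin{proof}
Call a node {\em $d$-high} if $c(u)>d$ for each of its prefixes $u$. By equation~\eqref{recurrence}, each node $u$ other than a profile has a child $u'$ with $c(u')\ge c(u)$. Thus,
\begin{equation}\label{extension}
\text{each $d$-high node is a prefix of a $d$-high profile.}
\end{equation}
We show by induction on $d$ that $G_d$ is the set of $d$-high profiles. By equation~\eqref{recurrence}, if $c(u)=0$, then $c$ is zero on all extensions of $u$. Hence, each profile that violates $\gamma$ is $0$-high. Conversely, a $0$-high profile $\mathbf{s}$ violates $\gamma$ because $c(\mathbf{s})>0$. This proves the base case. Assume now that the statement holds for $d$.

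Let profile $\mathbf{s}$ be $(d+1)$-high. Then $\mathbf{s}\in G_d$. Consider any proper prefix $u$ of $\mathbf{s}$ and any child $u'$ of $u$. Equation~\eqref{recurrence} gives $1+c(u')\ge c(u)>d+1$. Hence, $u'$ is $d$-high. By statement~\eqref{extension} and the induction hypothesis, $u'$ is a prefix of a profile in $G_d$. Thus, nobody is $(d+1)$-order responsible under $\mathbf{s}$, and so $\mathbf{s}\in G_{d+1}$.

Conversely, suppose that $\mathbf{s}\in G_{d+1}$ is not $(d+1)$-high. Let $u$ be the longest prefix of $\mathbf{s}$ with $c(u)\le d+1$. It is a proper prefix because $c(\mathbf{s})=\infty$. The next prefix of $\mathbf{s}$ is a child of $u$ on which $c$ exceeds $d+1$. Hence, by equation~\eqref{recurrence}, some child $u'$ of $u$ has $c(u')\le d$. By the induction hypothesis, $u'$ is not a prefix of any profile in $G_d$. Then the agent who acts at $u$ is $(d+1)$-order responsible under $\mathbf{s}$, which contradicts $\mathbf{s}\in G_{d+1}$.
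\end{proof}

\begin{theorem}\label{game theorem}
$\ord(M)=c(\lambda)$ for each mechanism $M$.
\end{theorem}
\begin{proof}
By Lemma~\ref{gap lemma} and statement~\eqref{extension}, the set $G_d$ is nonempty if and only if $c(\lambda)>d$.
\end{proof}

In particular, $\ord(M)=\infty$ if $\gamma$ is unsatisfiable, and $\ord(M)\le n$ otherwise. The latter bound is Theorem~2 of \citet{jn26}. We call a mechanism {\em nontrivial} if both $\gamma$ and $\neg\gamma$ are satisfiable. This is equivalent to $1\le\ord(M)\le n$.

\section{First Result}

This section locates the problems $\Sep(n,a,b)$ in the polynomial hierarchy. We define the threshold, prove an upper and a lower bound, and combine them in Theorem~\ref{threshold theorem}. Throughout the section, $\cC$ is a fixed class $\Sigma_k$ or $\Pi_k$ with $k\ge2$, and $Q_1\dots Q_k$ is its pattern.

Let $1\le a<n$. A word in $\{\exists,\forall\}^n$ with exactly $a$ letters $\exists$ has the form
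$$\forall^{t_0}\,\exists\,\forall^{t_1}\,\exists\dots\exists\,\forall^{t_a}.$$
We call these $a+1$ possibly empty runs of $\forall$ its {\em segments}. Their total length is $n-a$. The first segment is {\em free} if $Q_1=\forall$, and the last segment is {\em free} if $Q_k=\forall$. All segments that are not free are {\em regular}. Let $m$ be the number of regular segments, and let $j$ be the number of letters $\forall$ among $Q_2,\dots,Q_{k-1}$. There are four cases:
\begin{center}
\begin{tabular}{lll}
\toprule
class $\cC$ & pattern & $m$\\
\midrule
$\Sigma_{2j+1}$ & $\exists(\forall\exists)^j$ & $a+1$\\
$\Sigma_{2j+2}$ & $\exists(\forall\exists)^j\forall$ & $a$\\
$\Pi_{2j+2}$ & $\forall\exists(\forall\exists)^j$ & $a$\\
$\Pi_{2j+3}$ & $\forall\exists(\forall\exists)^j\forall$ & $a-1$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}\label{threshold definition}
If $j\ge m$, then let $T_\cC(n,a)=a$. If $j<m$, then let the ``quotas'' $\beta_1\ge\dots\ge\beta_m$ be the nonnegative integers that sum to $n-a$ and differ from each other by at most one, and let
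$$T_\cC(n,a)=a+(\beta_{j+1}+\dots+\beta_m)=n-(\beta_1+\dots+\beta_j).$$
\end{definition}
Explicitly, if $j<m$, then
$$T_\cC(n,a)=n-j\left\lfloor\frac{n-a}{m}\right\rfloor-\min\{j,\,(n-a)\bmod m\}.$$

We start with the upper bound. A word {\em fits} $\cC$ if it belongs to the language $Q_1^*\dots Q_k^*$. Let $S_\cC$ be the set of pairs $(M,b)$, where $b\ge0$, such that Moralist has a winning strategy on $M$ under which every play has at most $b$ interventions and a record that fits $\cC$. The number of agents in $M$ is not fixed here.

\begin{lemma}\label{class lemma}
Set $S_\cC$ belongs to class $\cC$.
\end{lemma}
\begin{proof}
Given $M=(n,\mathbf{v},\gamma)$ and $b$, let $L$ be the set of words of length $n$ that fit $\cC$ and have at most $b$ letters $\exists$. This set contains $\forall^n$, has at most $(n+1)^k$ elements, and can be listed in polynomial time. Let $P$ be the set of prefixes of words in $L$. For $w\in P$, define $\Phi_w=\gamma$ if $|w|=n$, and
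$$\Phi_w=\bigvee_{Q\in\{\exists,\forall\}:\;wQ\in P}Q\mathbf{v}_{|w|+1}\,\Phi_{wQ}$$
otherwise. By backward induction on $|w|$, formula $\Phi_w$ is true at a node of length $|w|$ if and only if Moralist, having reached this node with announcements $w$, can force a win with a record in $L$. Hence, $(M,b)\in S_\cC$ if and only if the closed formula $\Phi$ of the empty word is true.

Formula $\Phi$ has one quantifier block for each nonempty $w\in P$, whose type is the last letter of $w$, and one copy of $\gamma$ for each word in $L$. Thus, it has polynomial size. Rename the bound variables so that different blocks use different variables. Outside of the copies of $\gamma$, the only connective is disjunction. So, the blocks can be moved to the front in any order that places each block before the blocks in its scope.

For nonempty $w\in P$, let $\ell(w)$ be the least $\ell$ such that $w\in Q_1^*\dots Q_\ell^*$. Then $\ell(w)\le k$, and the last letter of $w$ is $Q_{\ell(w)}$ by minimality. Also, $\ell(w)\le\ell(w')$ if $w$ is a prefix of $w'$. Move the blocks to the front in the order of increasing $\ell(w)$, with shorter words first in the case of a tie. The result is an equivalent formula with pattern $Q_1\dots Q_k$, in which some blocks might be empty.
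\end{proof}

The next lemma is the trade-off described in the introduction. Moralist would like to leave the $j$ longest regular segments to Devil and take over the other regular segments. However, the lengths depend on Devil's future moves. The quotas allow her to decide on each segment when it starts.

\begin{lemma}\label{trade-off lemma}
If $M$ has $n$ agents, $1\le a<n$, and $\ord(M)\le a$, then $(M,T_\cC(n,a))\in S_\cC$.
\end{lemma}
\begin{proof}
We first make the number of interventions the same in all plays.
\begin{claim}\label{padding claim}
Moralist has a winning strategy $\sigma$ with exactly $a$ interventions in every play.
\end{claim}
\begin{proof-of-claim}
By Theorem~\ref{game theorem}, she has a winning strategy under which Devil moves at least $n-a$ times in every play. She follows it until Devil has moved exactly $n-a$ times. Then she selects any completion of the play consistent with that strategy and produces its actions by intervening in all remaining rounds.
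\end{proof-of-claim}

We build a new strategy in which Moralist maintains a {\em simulated} play of $\sigma$ that has the same actions as the real play. She copies every intervention of $\sigma$ into the real play. A segment of the simulated play starts at the beginning of the game and after each intervention of $\sigma$. At such a moment, let $t$ be the least length that this segment has in the plays of $\sigma$ that extend the simulated history. Moralist does one of two things.
\begin{enumerate}
\item She {\em releases} the segment. That is, she lets Devil move, and copies his moves into the simulated play, until $\sigma$ calls for an intervention or the game ends. The segment then has length at least $t$.
\item She {\em seizes} the segment. That is, she selects an extension of the simulated history, consistent with $\sigma$, in which the segment has length $t$. In the real play, she produces these $t$ actions by interventions. In the simulated play, they count as Devil's moves. The segment then has length exactly $t$.
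\end{enumerate}
Whichever choices she makes, the simulated play is consistent with $\sigma$, so she wins. The number of her real interventions is $a$ plus the total length of the seized segments. In the real record, the letter $\forall$ occurs only in the released segments. Hence, by the table of patterns, this record fits $\cC$ as long as at most $j$ regular segments are released.

If $j\ge m$, then she releases all segments, and the lemma follows. Suppose that $j<m$. Call the quotas $\beta_1,\dots,\beta_j$ {\em large} and the quotas $\beta_{j+1},\dots,\beta_m$ {\em small}. Quotas with different indices are counted separately, even if their values are equal. Moralist releases all free segments. While unused quotas of both kinds remain, she handles each regular segment by picking an unused small quota $\beta$ and comparing it with $t$:
\begin{itemize}
\item if $t\le\beta$, then she seizes the segment and uses up $\beta$;
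\item if $t>\beta$, then she releases the segment and uses up one of the large quotas instead.
\end{itemize}
In the first case, the length of the segment is at most the quota used. In the second case, it is at least the quota used, because each quota is at most $\beta+1\le t$. There are $m$ regular segments and $m$ quotas, so one of the two kinds runs out. If $j=0$, then the large quotas run out before the game starts.

{\em Case 1: the large quotas run out.} Moralist seizes all remaining regular segments. Exactly $j$ regular segments are released, and their total length is at least $\beta_1+\dots+\beta_j$. All segments together have length $n-a=\beta_1+\dots+\beta_m$ by Claim~\ref{padding claim}. Thus, the seized ones have total length at most $\beta_{j+1}+\dots+\beta_m$.

{\em Case 2: the small quotas run out.} Moralist releases all remaining regular segments. Exactly $m-j$ segments are seized, and their total length is at most $\beta_{j+1}+\dots+\beta_m$. The other $j$ regular segments are released.

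In both cases, the real record fits $\cC$, and there are at most $T_\cC(n,a)$ interventions by Definition~\ref{threshold definition}.
\end{proof}

We now turn to the lower bound. Fix integers $1\le a\le b<n$ such that $b<T_\cC(n,a)$. Then $T_\cC(n,a)>a$, so $j<m$ and the quotas are defined. Let $\omega$ be the word of length $n$ with exactly $a$ letters $\exists$ whose free segments are empty and whose regular segments have lengths $\beta_1,\dots,\beta_m$, from left to right. We identify the positions in $\omega$ with the agents. Let $A$ be the set of positions of the letter $\exists$.

Let $\bar Q_1\dots\bar Q_k$ be the pattern of $\co\cC$. It consists of the word $\forall(\exists\forall)^j$, preceded by $\exists$ if the first segment is free and followed by $\exists$ if the last segment is free. An {\em embedding} is a sequence $p=(p_1,\dots,p_k)$ of agents such that $p_1<\dots<p_k$ and $\omega$ has the letter $\bar Q_r$ at position $p_r$ for each $r\le k$. The mechanism below evaluates a separate copy of a quantified formula along every embedding.

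\begin{definition}\label{reduction definition}
For a closed formula $\Psi=\bar Q_1\mathbf{x}_1\dots\bar Q_k\mathbf{x}_k\phi$ with quantifier-free $\phi$, the mechanism $M(\Psi)=(n,\mathbf{v},\gamma)$ is constructed as follows:
\begin{enumerate}
\item for each embedding $p$, take fresh copies $\mathbf{x}^p_1,\dots,\mathbf{x}^p_k$ of the blocks, and let $\phi^p$ be $\phi$ written in these copies,
\item $\mathbf{v}_i$ consists of a fresh variable $q_i$ and of all blocks $\mathbf{x}^p_r$ such that $p_r=i$,
\item $\displaystyle\gamma=\Big(\bigwedge_{i\in A}q_i\wedge\bigwedge_p\phi^p\Big)\vee\bigwedge_{i\le n}q_i$.
\end{enumerate}
\end{definition}

There are at most $n^k$ embeddings, so $M(\Psi)$ can be constructed in polynomial time. The mechanism is nontrivial: $\gamma$ is true if all $q_i$ are 1 and, since $A$ is nonempty, false if all $q_i$ are 0.

During a play, the blocks of each copy receive their values in the order in which they are quantified in $\Psi$. The {\em remainder} of a copy is the closed formula obtained from $\Psi$ by substituting the values chosen so far in this copy and deleting their quantifiers. A true remainder stays true under every value of a universal block and under some value of an existential block. A false remainder stays false under every value of an existential block and under some value of a universal block.

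\begin{lemma}\label{true lemma}
If $\Psi$ is true, then $\ord(M(\Psi))\le a$.
\end{lemma}
\begin{proof}
Moralist intervenes exactly at the $a$ agents in $A$. These agents hold all existential blocks of all copies. At each $i\in A$, she sets $q_i=1$ and gives each block in $\mathbf{v}_i$ a value that keeps the remainder of its copy true. These choices do not conflict because the blocks belong to different copies. At the end, every $\phi^p$ is true, so the first disjunct of $\gamma$ holds. The lemma follows by Theorem~\ref{game theorem}.
\end{proof}

\begin{lemma}\label{false lemma}
If $\Psi$ is false, then $\ord(M(\Psi))>b$.
\end{lemma}
\begin{proof}
Let Devil play as follows. Whenever he acts for an agent $i$, he sets $q_i=0$. To each universal block in $\mathbf{v}_i$ whose copy has a false remainder, he gives a value that keeps the remainder false. He sets the other variables to 0. By Theorem~\ref{game theorem}, it is enough to show that this strategy wins every play with at most $b$ interventions.

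Consider such a play, and let $D$ be the set of agents for whom Devil acts. By Definition~\ref{threshold definition},
\begin{equation}\label{many moves}
|D|\ge n-b>n-T_\cC(n,a)=\beta_1+\dots+\beta_j.
\end{equation}
In particular, $D$ is nonempty, so the second disjunct of $\gamma$ is false. If $D$ intersects $A$, then the first disjunct is false too. Assume that $D$ and $A$ are disjoint.

\begin{claim}\label{embedding claim}
There is an embedding $p$ such that $p_r\in D$ whenever $\bar Q_r=\forall$.
\end{claim}
\begin{proof-of-claim}
Any $j$ segments of $\omega$ contain at most $\beta_1+\dots+\beta_j$ positions. Thus, by inequality~\eqref{many moves}, set $D$ intersects at least $j+1$ segments. Choose an element of $D$ in each of $j+1$ different segments. Between each two consecutive chosen elements, choose an element of $A$. The chosen positions spell $\forall(\exists\forall)^j$. If the first segment is free, then it is empty, so $1\in A$, and we add position $1$ at the front. If the last segment is free, then $n\in A$, and we add position $n$ at the end. The resulting sequence is the required embedding.
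\end{proof-of-claim}

Devil chooses all universal blocks of the copy given by Claim~\ref{embedding claim}. The remainder of this copy is false at the start, and so it is false throughout the play. Hence, $\phi^p$ is false at the end, and so is $\gamma$.
\end{proof}

\begin{theorem}\label{threshold theorem}
Let $\cC$ be $\Sigma_k$ or $\Pi_k$, where $k\ge2$, and let $1\le a\le b<n$.
\begin{enumerate}
\item If $b\ge T_\cC(n,a)$, then $\Sep(n,a,b)$ belongs to $\cC$.
\item If $b<T_\cC(n,a)$, then $\Sep(n,a,b)$ is $\co\cC$-hard, even on nontrivial mechanisms. Hence, it does not belong to $\cC$ unless the polynomial hierarchy collapses.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\{M\mid (M,b)\in S_\cC\}$ belongs to $\cC$ by Lemma~\ref{class lemma}. It contains no negative instances by Theorem~\ref{game theorem}. If $b\ge T_\cC(n,a)$, then it contains all positive instances by Lemma~\ref{trade-off lemma}. This proves item~1. The hardness in item~2 follows from Lemma~\ref{true lemma} and Lemma~\ref{false lemma}. If a $\co\cC$-hard problem belongs to $\cC$, then $\co\cC\subseteq\cC$.
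\end{proof}

\begin{corollary}\label{gap corollary}
Let $1\le d\le b<n$. Problem $\Sep(n,d,b)$ belongs to $\Pi_{2d+1}$. It is $\Pi_{2d+1}$-hard if
$$b<d+\left\lfloor\frac{n-d}{d+1}\right\rfloor,$$
and it also belongs to $\Sigma_{2d+1}$ otherwise.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{threshold theorem} with $a=d$. For $\Pi_{2d+1}$, we have $j=m=d-1$, so the threshold is $d$. For $\Sigma_{2d+1}$, we have $j=d$ and $m=d+1$, so the threshold is $d+\beta_{d+1}=d+\lfloor(n-d)/(d+1)\rfloor$.
\end{proof}

The $\Pi_{2d+1}$-hardness of $\GF^d$, proved by \citet{jn26}, is the case $n=2d+1$ and $b=d$ of this corollary.

\section{Second Result}

In this section, we classify the sets $\GF^d_n$. Theorem~\ref{threshold theorem} does most of the work, but the case $n=2d$ needs its own argument. Let $\Sigma_k\vee\Pi_k$ be the class of all sets $X\cup Y$, where $X\in\Sigma_k$ and $Y\in\Pi_k$.

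\begin{lemma}\label{union upper lemma}
For each $d\ge1$, set $\GF^d_{2d}$ belongs to $\Sigma_{2d}\vee\Pi_{2d}$.
\end{lemma}
\begin{proof}
A word of length $2d$ fits $\Sigma_{2d}$ if it starts with $\exists$, and it fits $\Pi_{2d}$ if it starts with $\forall$. All plays of a given strategy of Moralist have the same first announcement. Thus, by Theorem~\ref{game theorem}, a mechanism $M$ with $2d$ agents is $d$-gap-free if and only if $(M,d)\in S_{\Sigma_{2d}}\cup S_{\Pi_{2d}}$. It remains to apply Lemma~\ref{class lemma}.
\end{proof}

\begin{lemma}\label{union lower lemma}
For each $d\ge1$, set $\GF^d_{2d}$ is $(\Sigma_{2d}\vee\Pi_{2d})$-hard.
\end{lemma}
\begin{proof}
Consider closed formulae with disjoint sets of variables,
$$\Psi_0=\exists\mathbf{x}_1\forall\mathbf{x}_2\dots\forall\mathbf{x}_{2d}\,\phi_0,\qquad
\Psi_1=\forall\mathbf{y}_1\exists\mathbf{y}_2\dots\exists\mathbf{y}_{2d}\,\phi_1,$$
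where $\phi_0$ and $\phi_1$ are quantifier-free. It suffices to construct, in polynomial time, a $2d$-agent mechanism that is $d$-gap-free if and only if $\Psi_0\vee\Psi_1$ is true. Let $\mathbf{v}_i$ consist of $\mathbf{x}_i$, $\mathbf{y}_i$, and a fresh variable $q_i$. Let
$$\gamma=\Big(\neg q_1\wedge(\phi_0\vee q_{2d})\wedge\bigwedge_{r=1}^{d-1}q_{2r+1}\Big)\vee\Big(q_1\wedge\phi_1\wedge\bigwedge_{r=1}^{d}q_{2r}\Big).$$
Consider a child $u$ of the root. It fixes the values of $\mathbf{x}_1$, $\mathbf{y}_1$, and $q_1$.

Suppose that $q_1=0$ at $u$. Any winning strategy from $u$ intervenes, in every play, at the $d-1$ agents $2r+1$ with $1\le r<d$, since otherwise Devil can set one of the variables $q_{2r+1}$ to 0. These interventions and one more at agent $2d$ are enough to win, so $c(u)\le d$. If only $d-1$ interventions are allowed, then Devil acts for all even-numbered agents and can set $q_{2d}=0$. Hence, $c(u)\le d-1$ if and only if $\forall\mathbf{x}_2\dots\forall\mathbf{x}_{2d}\,\phi_0$, the remainder of $\Psi_0$, is true at $u$.

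Suppose that $q_1=1$ at $u$. Any winning strategy from $u$ intervenes, in every play, at all $d$ even-numbered agents, so $c(u)\ge d$. If only $d$ interventions are allowed, then Devil acts for all the remaining agents. Hence, $c(u)\le d$ if and only if $\exists\mathbf{y}_2\dots\exists\mathbf{y}_{2d}\,\phi_1$, the remainder of $\Psi_1$, is true at $u$.

Thus, some child $u$ of the root has $c(u)\le d-1$ exactly when $\Psi_0$ is true, and all children have $c(u)\le d$ exactly when $\Psi_1$ is true. By equation~\eqref{recurrence} and Theorem~\ref{game theorem}, the mechanism is $d$-gap-free if and only if at least one of these conditions holds.
\end{proof}

\begin{theorem}\label{exact theorem}
For all integers $n,d\ge1$, set $\GF^d_n$ is
\begin{enumerate}
\item NP-complete if $n\le d$,
\item $\Sigma_{2(n-d)+1}$-complete if $d<n<2d$,
\item $(\Sigma_{2d}\vee\Pi_{2d})$-complete if $n=2d$,
\item $\Pi_{2d+1}$-complete if $n>2d$.
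\end{enumerate}
\end{theorem}
\begin{proof}
If $n\le d$, then, by Theorem~\ref{game theorem}, a mechanism is $d$-gap-free exactly when $\gamma$ is satisfiable. This proves item~1.

For item~2, let $e=n-d$, so that $1\le e\le d-1$. Apply Theorem~\ref{threshold theorem} with $a=b=d$. For $\cC=\Sigma_{2e+1}$, we have $j=e$ and $m=d+1$. For $\cC=\Pi_{2e+1}$, we have $j=e-1$ and $m=d-1$. In both cases, $j<m$ and $e\le m$, so the first $e$ quotas are 1 and all others are 0. Hence,
$$T_{\Sigma_{2e+1}}(n,d)=d\qquad\text{and}\qquad T_{\Pi_{2e+1}}(n,d)=d+1.$$
The first equality puts $\GF^d_n$ in $\Sigma_{2e+1}$, and the second shows that it is $\Sigma_{2e+1}$-hard.

Item~3 follows from Lemma~\ref{union upper lemma} and Lemma~\ref{union lower lemma}. Item~4, which is the range covered by the argument of \citet{jn26}, is Corollary~\ref{gap corollary} with $b=d$.
\end{proof}

\section{Third Result}

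In this section, we consider estimating the closing order. A {\em $\rho(n)$-approximation} is a function that maps each nontrivial mechanism $M$ with $n$ agents to a number $z$ such that
$$\ord(M)\le z\le\rho(n)\cdot\ord(M).$$
We say that $\rho(n)$-approximation is {\em hard} for a class if each set in the class can be decided in polynomial time with one call to any such function.

\begin{theorem}\label{approximation theorem}
Let $j\ge1$ be a fixed integer.
\begin{enumerate}
\item A $(1+n/(4j))$-approximation can be computed in polynomial time with a $\Sigma_{2j+2}$ oracle, with $n$ being a part of the input.
\item For each fixed $n\ge4j$, $n/(4j)$-approximation on $n$-agent mechanisms is $\Pi_{2j+2}$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cC=\Sigma_{2j+2}$. For this class, $m=a$.

For item~1, output the least $z\le n$ such that $(M,z)\in S_\cC$. Such a number exists because $\gamma$ is satisfiable and the word $\exists^n$ fits $\cC$. By Lemma~\ref{class lemma}, it can be found with $n+1$ oracle calls. Let $a=\ord(M)$. Then $z\ge a$ by Theorem~\ref{game theorem}. If $a=n$, then $z=a$. Otherwise, $z\le T_\cC(n,a)$ by Lemma~\ref{trade-off lemma}. For $a\le j$, this again gives $z=a$. For $a>j$, the $a-j$ smallest of the $a$ quotas sum to at most $(n-a)(a-j)/a$. Therefore,
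$$\frac{z}{a}\le1+\frac{n(a-j)}{a^2}\le1+\frac{n}{4j},$$
where the last step holds because $a^2-4j(a-j)=(a-2j)^2\ge0$.

For item~2, let $a=2j$ and $b=\lfloor n/2\rfloor$. Then $1\le a\le b<n$. Each quota is less than $(n-2j)/(2j)+1=n/(2j)$, so $T_\cC(n,a)>n/2\ge b$. By Theorem~\ref{threshold theorem}, problem $\Sep(n,a,b)$ is $\Pi_{2j+2}$-hard on nontrivial mechanisms. An $n/(4j)$-approximation returns at most $n/2$ on such positive instances and at least $b+1>n/2$ on such negative instances.
\end{proof}

\begin{corollary}\label{linear corollary}
Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an oracle from the hierarchy computes a $\rho(n)$-approximation with $\rho(n)=o(n)$.
\end{corollary}
\begin{proof}
Suppose that such an algorithm exists, and choose $j\ge1$ such that its oracle belongs to $\Sigma_{2j}$. Fix $n\ge4j$ such that $\rho(n)\le n/(4j)$. By item~2 of Theorem~\ref{approximation theorem}, we have $\Pi_{2j+2}\subseteq\mathrm{P}^{\Sigma_{2j}}\subseteq\Sigma_{2j+2}$.
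\end{proof}

The lower bounds above give each agent many variables. Our last theorem is about agents who, like the factories, have only two actions. For unrestricted agents, PSPACE-hardness of computing the closing order {\em exactly} is already implicit in \citep{jn26}, because the reduction there is uniform in $d$. We obtain a large approximation factor and binary actions by the familiar device of protecting a bit with a majority vote. We use the fact that a Boolean formula for the majority of $r$ variables can be constructed in time polynomial in $r$, by unfolding a counting circuit of logarithmic depth \citep{w87}.

\begin{theorem}\label{binary theorem}
The closing order can be computed in polynomial space. For each fixed $0<\epsilon<1$, its $n^{1-\epsilon}$-approximation is PSPACE-hard, even on mechanisms in which each agent controls a single variable.
\end{theorem}
\begin{proof}
Equation~\eqref{recurrence} can be evaluated depth-first in polynomial space, keeping the current child and the running minimum and maximum at each level. By Theorem~\ref{game theorem}, this computes the closing order.

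For the hardness, consider a closed formula $\Psi=Q_1x_1\dots Q_Nx_N\phi$, where the $Q_i$ are arbitrary quantifiers, the $x_i$ are single variables, and $\phi$ is quantifier-free. Let $b=(3(N+1)^2)^{\lceil1/\epsilon\rceil}$. Going through $x_1,\dots,x_N$ in order, create one agent who controls $x_i$ if $Q_i=\exists$, and a {\em committee} of $2b+1$ consecutive agents, each with one fresh variable, if $Q_i=\forall$. At the end, add $b+1$ agents with fresh variables $q_0,\dots,q_b$. Let $\phi'$ be obtained from $\phi$ by replacing each universal variable with the majority of the variables of its committee, and let
$$\gamma=q_0\wedge\big(\phi'\vee(q_1\wedge\dots\wedge q_b)\big).$$
This mechanism $M$ is nontrivial and can be constructed in polynomial time. The number of its agents is $n\le N(2b+1)+b+1\le3(N+1)b$.

Suppose that $\Psi$ is true. Moralist treats the majority of each committee as the value of its universal variable. She intervenes at each existential variable to keep the remainder of $\Psi$ true, and once more to set $q_0=1$. Thus, $\ord(M)\le N+1$ by Theorem~\ref{game theorem}. An $n^{1-\epsilon}$-approximation then returns at most
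$$n^{1-\epsilon}(N+1)\le3(N+1)^2\,b^{1-\epsilon}\le b.$$

Suppose that $\Psi$ is false. When a committee is about to start and the remainder of $\Psi$ is false, Devil selects a value of its universal variable that keeps the remainder false. He votes for this value whenever he acts in the committee. He sets all other variables that are left to him to 0. In a play with at most $b$ interventions, he casts at least $b+1$ votes in each committee. Hence, the remainder stays false, and $\phi'$ is false at the end. He also sets at least one of $q_0,\dots,q_b$ to 0, so $\gamma$ is false. Thus, $\ord(M)>b$ by Theorem~\ref{game theorem}, and the approximation returns more than $b$.
\end{proof}

\section{Conclusion}

The order at which the responsibility gap of a sequential mechanism closes equals the number of interventions needed to enforce its deontic constraint. Using this equality, we have found, for each class $\Sigma_k$ or $\Pi_k$ with $k\ge2$, how far apart two orders must be for the class to tell them apart, assuming that the polynomial hierarchy does not collapse. We have also classified $d$-gap-freeness for each number of agents and shown that, under the same assumption, the hierarchy can approximate the closing order only within a linear factor. Some of the problems $\Sep(n,a,b)$ with $a<b$ belong to both classes of one level and are hard for both classes of the level below. We leave their finer classification open.

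\end{document}
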